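\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title[Strategies needed for strict period two dynamics]{How many strategies does strict period two dynamics need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Full Strategy Minority Game ($FSMG$) has strict period two dynamics (SPTD), and it uses all $2^H$ strategies on $H=2^m$ states. We study how far this number can be reduced, with two strategies per agent, zero initial scores and random tie-breaking. Under the random updating rule, a game built like the $FSMG$ from a smaller set of strategies needs at least $cH^2/m^4$ of them to have SPTD, and $O(H^2)$ suffice. The lower bound holds for every population, of any size, in which the two strategies of an agent differ on average in a fixed fraction of the states. In particular, for large $m$ no population drawn from the Reduced Strategy Space has SPTD under this rule. The other two usual updating rules allow exponentially fewer strategies, if agents may be repeated and the population may depend on the initial state. We construct instances with SPTD and $O(m)$ strategies for the periodic rule and, for large $m$ and all but a fraction $1/m$ of the initial states, for the standard rule.
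\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game ($MG$) of Challet and Zhang \cite{CZ97}, $N$ agents repeatedly choose one of two sides, and the \emph{outcome} of a step is the side chosen by fewer of them. If $N$ is even, a draw is settled by a coin. Before choosing, the agents see one of $H=2^m$ \emph{states}. A \emph{strategy} assigns a side to every state, and it earns a virtual point whenever that side is the outcome. Each agent holds two strategies, both starting with no points. She follows the one with more points, and tosses her own coin if they are level. An \emph{instance} is a list of the agents' pairs of strategies. We write $L$ for the number of different strategies in the instance and $K$ for the number of different agents (that is, different pairs), so $L\le 2K$.

Three \emph{updating rules} for the state are in common use. Under the \emph{standard} rule the state is the string of the last $m$ outcomes. Under the \emph{random} rule \cite{Cav} the states are independent and uniform. Under the \emph{periodic} rule \cite{LL} they all appear in turn, in a fixed order.

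When $N$ is large compared with $H$, the outcome at an even appearance of a state tends to reverse the outcome at its previous appearance. This is the period two dynamics of \cite{Man}. Acosta, Caridi, Guala and Marenco \cite{ACGM} call it \emph{strict} (SPTD) if the reversal always occurs with probability $1$. They prove SPTD, under an arbitrary updating rule, for the Full Strategy Minority Game ($FSMG$), which has one agent for each unordered pair of strategies, equal pairs included. The same construction can be applied to any set $\mathcal S$ of strategies, and we call the result the \emph{full game on $\mathcal S$}.

The $FSMG$ was studied further in \cite{ACGM2}, in connection with Eulerian cycles of the De Bruijn graph. Wawrzyniak and Wi\'slicki \cite{WW} obtain bounded scores and a finite Markov description for populations large enough to contain every strategy many times. These analyses use all $2^H$ strategies. A much smaller substitute is the \emph{Reduced Strategy Space} \cite{CZ98}, a set of $2H$ strategies any two of which differ in $H/2$ or $H$ states. It underlies the crowd--anticrowd theory \cite{Hart}, although it is remarked in \cite{WW} that the reduction alters the time evolution. We know of no earlier lower bound on the number of strategies that an arbitrary instance needs for SPTD.

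In this paper we prove such a bound, and show that it is sharp up to a factor $O(m^4)$. Call an agent \emph{active} if her two strategies are different, and call the number of states where they differ her \emph{distance}.

\begin{theorem}\label{t:lower}
For each $\beta>0$ there is $c_\beta>0$ with the following property. If an instance has SPTD under the random rule, and the mean distance of its active agents is at least $\beta H$, then
\[
L\ge c_\beta H^2/m^4 .
\]
\end{theorem}

The number of agents, their multiplicities and the way the strategies are paired are all arbitrary. Taking $\beta=1/2$, we see that for large $m$ no instance drawn from the Reduced Strategy Space has SPTD under the random rule. For full games no assumption on distances is needed.

\begin{theorem}\label{t:full}
If the full game on $\mathcal S$ has SPTD under the random rule, then $\sharp\mathcal S\ge cH^2/m^4$ for an absolute constant $c>0$. For $m\ge6$ there is a set of $1024H^2$ strategies whose full game has SPTD under every updating rule.
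\end{theorem}

Even when the distances are small, the random rule requires $L>H$ (Section \ref{s:rigid}). This fails badly for the other two rules.

\begin{theorem}\label{t:small}
\emph{(a)} Under the periodic rule with a given initial state, some instance with $K\le2m+3$ and $N=4H-1$ has SPTD. Every instance with SPTD under this rule has $K\ge(1-o(1))\,m/\log_2m$.

\emph{(b)} Let $m$ be large. For all but at most $H/m$ states $v$, some instance with $K=O(m)$ and $N\le H^{O(1)}$ has SPTD under the standard rule started at $v$.
\end{theorem}

Theorem \ref{t:lower} ends in a dimension count for the tensors $a\otimes a$, with $a$ a strategy, like the one behind Rao's bound for orthogonal arrays of strength four \cite{Rao}. SPTD gives no exact moment identities, so most of the work lies in extracting enough information on fourth moments from inequalities between votes. The second half of Theorem \ref{t:full} is a routine sampling argument. Theorem \ref{t:small} uses geometrically decreasing weights, in the spirit of the Klee--Minty cube \cite{KM}, and the distinct differences property of the Lempel--Golomb Costas arrays \cite{Gol}.

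\section{Strict period two dynamics in a general instance}

\subsection{Agents and dynamics}

We write the sides as $\pm1$, so that strategies are vectors in $\{\pm1\}^H$. We use $|\cdot|$ for the Euclidean norm and $e_\mu$ for the coordinate vectors, and put $\sgn0=0$. Following \cite{CM}, an agent with strategies $a_i,b_i$ is described by
\[
\omega_i=(a_i+b_i)/2,\qquad \xi_i=(a_i-b_i)/2 .
\]
These vectors have entries in $\{0,\pm1\}$ and complementary supports, and the agent's distance is $|\xi_i|^2$.

Let $x_\mu$ be the sum of the past outcomes at the state $\mu$. Then $a_i$ leads $b_i$ by $\xi_i\cdot x$ virtual points. SPTD says precisely that $x$ stays in $\{0,\pm1\}^H$ with probability $1$.

At the state $\mu$, agent $i$ is \emph{undecided} if $\xi_{i\mu}\ne0$ and $\xi_i\cdot x=0$. Let $U_\mu(x)$ be the number of undecided agents. The votes of the others add up to
\[
D_\mu(x)=\sum_i\bigl(\omega_{i\mu}+\xi_{i\mu}\sgn(\xi_i\cdot x)\bigr).
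\]
An outcome $o$ is \emph{forced}, meaning that it has probability $1$, if and only if $oD_\mu(x)+U_\mu(x)<0$.

As is customary for best-response learning, consider the sum of the agents' best scores,
\[
\Phi(x)=\sum_i\max(a_i\cdot x,\,b_i\cdot x)=\sum_i\bigl(\omega_i\cdot x+|\xi_i\cdot x|\bigr).
\]
Since the $\xi_i\cdot x$ are integers, $\Phi(x+oe_\mu)-\Phi(x)=oD_\mu(x)+U_\mu(x)$, and every agent contributes $+1$ or $-1$ to this difference. In short,
\begin{equation}\label{forced}
o\text{ is forced at }(x,\mu)\iff\Phi(x+oe_\mu)<\Phi(x).
\end{equation}

\subsection{Balance at odd appearances}\label{s:rigid}

In the $FSMG$ the decided agents cancel exactly at odd appearances. Although SPTD refers only to even appearances, it implies an approximate form of this symmetry.

\begin{lemma}\label{l:rigid}
An instance has SPTD under the random rule if and only if
\begin{equation}\label{balance}
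|D_\mu(x)|<U_\mu(x)\quad\text{for all $\mu$ and all }x\in\{0,\pm1\}^H\text{ with }x_\mu=0 .
\end{equation}
In that case it has SPTD under every updating rule.
\end{lemma}

\begin{proof}
Condition \eqref{balance} says that $\Phi(x+oe_\mu)>\Phi(x)$ for both values of $o$. By \eqref{forced}, it forces the outcome $-o$ at $(x+oe_\mu,\mu)$, which gives SPTD under any rule.

Conversely, assume SPTD under the random rule. Let $x$ be reachable with positive probability, with $x_\mu=0$, and let $o$ be a possible outcome at $(x,\mu)$. The state $\mu$ may appear twice in a row, so $-o$ is forced at $(x+oe_\mu,\mu)$. Thus $\Phi(x+oe_\mu)>\Phi(x)$. By \eqref{forced}, $o$ is not forced at $(x,\mu)$, so $-o$ is possible there too, and the same argument applies to it. Hence \eqref{balance} holds at $(x,\mu)$, and both $x\pm e_\mu$ are reachable. Induction on the size of the support, starting from $x=0$, completes the proof.
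\end{proof}

Under \eqref{balance} we have $x_\mu D_\mu(x)>0$ for all $x\in\{\pm1\}^H$ and all $\mu$. So the vector $D(x)-D(-x)=2\sum_i\xi_i\sgn(\xi_i\cdot x)$ has the sign pattern $x$. The span of the $\xi_i$ therefore meets every open orthant, and no nonzero vector is orthogonal to it. It follows that $K\ge H$ and $L>H$.

These bounds have the right order when distances are unrestricted. For $\xi\in\{0,\pm1\}^H$ let $\omega$ be the indicator of the zeros of $\xi$, and call the two agents $(\omega,\xi)$ and $(-\omega,\xi)$ a \emph{couple} with vector $\xi$. Their votes cancel outside the support of $\xi$. Taking one couple with vector $e_\mu$ for each $\mu$ gives $D_\mu=0$ and $U_\mu=2$ in \eqref{balance}, with $L\le4H$. Thus the assumption on distances in Theorem \ref{t:lower} cannot be dropped.

\section{From the FSMG to smaller sets of strategies}

In the next two subsections we fix an instance as in Theorem \ref{t:lower}. We may assume $m\ge2$ and $L\le H^2$. The letters $c,C$ denote positive constants that depend at most on $\beta$.

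\subsection{Distribution of the agents' choices}

For an active agent put $u_i=\xi_i/|\xi_i|$. The nonzero entries of this unit vector all have modulus $1/|\xi_i|$. We write $\av{\cdot}$ for the average over active agents with weights proportional to $|\xi_i|$. Since $|\xi_i|\ge|\xi_i|^2/\sqrt H$, the unweighted mean of $|\xi_i|$ over active agents is at least $\beta\sqrt H$. Together with Jensen's inequality, this gives
\begin{equation}\label{moments}
\av{|\xi|^{-1}}\le\frac1{\beta\sqrt H},\qquad\av{|\xi|^2}\ge\beta^2H .
\end{equation}

We first smooth condition \eqref{balance}. Recall that $\erf z=\frac2{\sqrt\pi}\int_0^ze^{-s^2}ds$.

\begin{lemma}\label{l:smooth}
For every state $\mu$ and every $x\in\R^H$ with $|x|_\infty\le1/2$,
\begin{equation}\label{smooth}
\bigl|\av{u_\mu\erf(u\cdot x)}\bigr|\le C\av{u_\mu^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X\in\{0,\pm1\}^H$, and let $X'$ be $X$ with its $\mu$-th entry set to $0$. Applying \eqref{balance} to $X'$ and $-X'$ gives $|\sum_i\xi_{i\mu}\sgn(\xi_i\cdot X')|<U_\mu(X')$. An agent who is undecided at $X'$ has $\xi_{i\mu}\neq0$ and $|\xi_i\cdot X|\le1$. So does an agent whose term changes when $X'$ is replaced by $X$, and her term changes by at most $1$. Hence
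\begin{equation}\label{near}
\Bigl|\sum_i\xi_{i\mu}\sgn(\xi_i\cdot X)\Bigr|\le2\sum_i\xi_{i\mu}^2\,\mathbf 1_{\{|\xi_i\cdot X|\le1\}} .
\end{equation}

Now let the $X_\nu$ be independent, with $\Pr(X_\nu=\pm1)=\frac12(\frac12+x_\nu^2\pm x_\nu)$ and $X_\nu=0$ otherwise. Then $X_\nu$ has mean $x_\nu$ and variance $1/2$. For an active agent, $\xi_i\cdot X$ is a sum of $|\xi_i|^2$ independent bounded terms of variance $1/2$. By the Berry--Esseen theorem \cite{Fel}, its distribution function is within $C/|\xi_i|$ of the normal one with the same mean and variance. Therefore
\[
|\E\sgn(\xi_i\cdot X)-\erf(u_i\cdot x)|\le C/|\xi_i|,\qquad\Pr(|\xi_i\cdot X|\le1)\le C/|\xi_i| .
\]
Taking expectations in \eqref{near} and substituting $\xi_i=|\xi_i|u_i$ gives \eqref{smooth}.
\end{proof}

We draw two consequences from \eqref{smooth}. The first is that the vectors $u_i$ cannot concentrate near a subspace of small dimension.

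\begin{lemma}\label{l:spread}
If $S$ is a symmetric matrix with $0\le S\le I$ and $\tr S\le\varepsilon H$, where $\varepsilon>0$, then $\av{(u\cdot Su)^{1/2}}\le C\varepsilon^{1/4}$.
\end{lemma}

\begin{proof}
Multiplying \eqref{smooth} by $|x_\mu|$ and summing over $\mu$ gives $\av{(u\cdot x)\erf(u\cdot x)}\le C$ for $|x|_\infty\le1/2$. Since $|z|\le1+2z\erf z$ for real $z$, scaling yields
\begin{equation}\label{lone}
\av{|u\cdot x|}\le C|x|_\infty\qquad(x\in\R^H).
\end{equation}

Let $g$ be a centered Gaussian vector with covariance $S$. Write $g=g'+g''$, where $g'$ is obtained by clipping each entry to $[-\theta,\theta]$. By symmetry $u\cdot g''$ has mean zero. The Gaussian Poincar\'e inequality \cite{BLM} states that $\operatorname{Var}F(g)\le\E\,\nabla F\cdot S\nabla F$ for Lipschitz $F$. As $S\le I$, it gives
\[
\E(u\cdot g'')^2\le\sum_\nu u_\nu^2\Pr(|g_\nu|>\theta)\le\frac{\tr S}{\theta^2|\xi|^2}.
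\]
Using \eqref{lone} for $g'$ and \eqref{moments} for $g''$, we obtain
\[
\sqrt{2/\pi}\av{(u\cdot Su)^{1/2}}=\E\av{|u\cdot g|}\le C\theta+\frac{\sqrt\varepsilon}{\beta\theta}.
\]
Take $\theta=\varepsilon^{1/4}$.
\end{proof}

The second consequence concerns fourth moments. Its proof uses the freedom to test \eqref{smooth} in a different direction for each $\mu$.

\begin{lemma}\label{l:fourth}
Let $B$ be a symmetric positive semidefinite operator on $\R^H\otimes\R^H$ such that $|B(e_\mu\otimes v)|\le\sqrt\delta\,|v|$ for all $\mu$ and all $v\in\R^H$. Then
\[
\av{(u\otimes u)\cdot B(u\otimes u)}\le Cm^2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Put $\|w\|=\max(|w|_\infty,\max_i|u_i\cdot w|)$. We claim that for $|x|_\infty\le1/4$ and all $w\in\R^H$,
\begin{equation}\label{deriv}
\Bigl|\av{u_\mu\,e^{-(u\cdot x)^2}\,u\cdot w}\Bigr|\le Cm\bigl(\av{u_\mu^2}+H^{-2}\bigr)\|w\| .
\end{equation}
We may assume $\|w\|=1/4$. Consider the entire function $h(s)=\av{u_\mu\erf(u\cdot x+s\,u\cdot w)}$. By \eqref{smooth}, $|h|\le C\av{u_\mu^2}$ on $[-1,1]$. Since $\erf$ is bounded on the strip $|\operatorname{Im}z|\le1$, we also have $|h|\le C$ on the disc $|s|\le4$. By Cauchy's estimates, the Taylor polynomial $q$ of $h$ of degree $m$ is within $C4^{-m}=CH^{-2}$ of $h$ on $[-1,1]$. Bernstein's inequality $|q'(0)|\le m\max_{[-1,1]}|q|$ now gives \eqref{deriv}.

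Let $y,z$ be independent and uniform in $\{\pm1\}^H$. Put $x=(y+z)/8$, and define vectors $w^\mu\in\R^H$ by $B(y\otimes z)=\sum_\mu e_\mu\otimes w^\mu$. For a unit vector $v$, the variable $v\cdot w^\mu=B(e_\mu\otimes v)\cdot(y\otimes z)$ is a polynomial of degree two in independent signs, with $L^2$ norm at most $\sqrt\delta$. Bonami's inequality \cite{OD} bounds the $L^m$ norm of such a polynomial by $m-1$ times its $L^2$ norm. The maximum defining $\|\cdot\|$ involves at most $H+L^2\le2H^4$ different unit vectors, so
\[
\E\|w^\mu\|\le(2H^4)^{1/m}\,m\sqrt\delta\le32\,m\sqrt\delta .
\]
Apply \eqref{deriv} with $w=w^\mu$, sum over $\mu$ and take expectations. The result is
\begin{equation}\label{test}
\Bigl|\av{(u\otimes u)\cdot B\,\E\bigl[e^{-(u\cdot x)^2}\,y\otimes z\bigr]}\Bigr|\le Cm^2\sqrt\delta .
\end{equation}

It remains to compute the inner expectation. We have $e^{-(u\cdot x)^2}=\E_t\cos(t\,u\cdot y+t\,u\cdot z)$, where $t$ is a centered normal variable of variance $1/32$. Put $Y=u\cdot y$. By symmetry $\E[y\cos tY]=0$ for fixed $t$. Since the nonzero entries of $u$ have equal moduli, $\E[y\sin tY]=\rho_u(t)\,u$ with $\rho_u(t)=\E[Y\sin tY]$. Hence
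\[
\E\bigl[e^{-(u\cdot x)^2}\,y\otimes z\bigr]=-\gamma_u\,u\otimes u,\qquad\gamma_u=\E_t\,\rho_u(t)^2 .
\]
From $\E Y^2=1$ and $\E Y^4\le3$ we get $|\rho_u(t)-t|\le|t|^3/2$. So $|\rho_u(t)|\ge|t|/2$ for $|t|\le1$, and $\gamma_u\ge c$ for every agent. As $B$ is positive semidefinite, all agents contribute to \eqref{test} with the same sign, and the lemma follows.
\end{proof}

\subsection{Number of strategies}

We now prove Theorem \ref{t:lower}. Let $P$ be the orthogonal projection onto the span of the tensors $a\otimes a$, where $a$ runs over the strategies of the instance. Its rank is at most $L$. Since $u_i\cdot a_i=|\xi_i|$ and $|a_i\otimes a_i|=H$, we have $|P(u_i\otimes u_i)|\ge|\xi_i|^2/H$. By \eqref{moments},
\begin{equation}\label{large}
\av{|P(u\otimes u)|}\ge\beta^2 .
\end{equation}

We trim $P$ so that Lemma \ref{l:fourth} applies. Define positive semidefinite matrices $Q_\mu$ by $v\cdot Q_\mu v=|P(e_\mu\otimes v)|^2$. Then $\sum_\mu\tr Q_\mu=\tr P\le L$. Given $\delta>0$, let $E_\mu$ be the orthogonal projection onto the span of the eigenvectors of $Q_\mu$ with eigenvalue above $\delta$. Thus $\sum_\mu\tr E_\mu\le L/\delta$. Let $\Pi$ be the orthogonal projection given by
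\[
\Pi(e_\mu\otimes v)=e_\mu\otimes(I-E_\mu)v,
\]
and put $B=\Pi P\Pi$. Then $|B(e_\mu\otimes v)|\le|P(e_\mu\otimes(I-E_\mu)v)|\le\sqrt\delta\,|v|$. Lemma \ref{l:fourth} and the Cauchy--Schwarz inequality give
\begin{equation}\label{kept}
\av{|P\Pi(u\otimes u)|}\le Cm\,\delta^{1/4}.
\end{equation}

To bound the part that was removed, put $S=H^{-1}\sum_\mu E_\mu$ and $\varepsilon=L/(\delta H^2)$. Then $0\le S\le I$, $\tr S\le\varepsilon H$, and
\[
|(I-\Pi)(u\otimes u)|^2=\sum_\mu u_\mu^2\,|E_\mu u|^2\le\min\Bigl(1,\ \frac H{|\xi|^2}\,u\cdot Su\Bigr).
\]
By \eqref{moments}, the agents with $|\xi|<\varepsilon^{1/8}\sqrt H$ have total weight at most $\varepsilon^{1/8}/\beta$. Using Lemma \ref{l:spread} for the others, we find
\begin{equation}\label{removed}
\av{|(I-\Pi)(u\otimes u)|}\le\varepsilon^{1/8}/\beta+\varepsilon^{-1/8}\,C\varepsilon^{1/4}\le C\varepsilon^{1/8}.
\end{equation}

Together, \eqref{large}, \eqref{kept} and \eqref{removed} give
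\[
\beta^2\le Cm\,\delta^{1/4}+C\Bigl(\frac L{\delta H^2}\Bigr)^{1/8}\qquad\text{for every }\delta>0 .
\]
Choose $\delta=(\beta^2/(2Cm))^4$. The first term is then $\beta^2/2$, so $L\ge c\,\delta H^2\ge c_\beta H^2/m^4$. This proves Theorem \ref{t:lower}. \qed

\subsection{Full games}

We turn to Theorem \ref{t:full}. Suppose that the full game on a set of $L$ strategies has SPTD under the random rule, and let $p$ be the fraction of these strategies that predict $+1$ at $\mu$. The fraction of agents with both strategies predicting $+1$ is $pL(pL+1)/(L(L+1))\ge p^2$. By \eqref{balance} at $x=0$, it is less than $1/2$. So $p<1/\sqrt2$, and likewise $1-p<1/\sqrt2$, whence $p(1-p)>1/5$.

Thus, at every state, more than $L^2/5$ agents have strategies that disagree. There are fewer than $L^2/2$ active agents, so their mean distance exceeds $2H/5$. Theorem \ref{t:lower} gives the lower bound.

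For the upper bound, draw $L=1024H^2$ strategies independently and uniformly, and form all pairs. Fix $\mu$, $o$, and $x\in\{0,\pm1\}^H$ with $x_\mu=0$ and $k$ nonzero entries. Let $Z=oD_\mu(x)+U_\mu(x)$. By symmetry $\E D_\mu(x)=0$. An agent formed from two different draws is undecided with probability $\frac12\binom{2k}k4^{-k}\ge1/(4\sqrt H)$. Hence $\E Z\ge L^2/(16\sqrt H)$.

Changing one draw affects $L$ agents, and so changes $Z$ by at most $2L$. The bounded differences inequality \cite{BLM} gives
\[
\Pr(Z\le0)\le\exp\Bigl(-\frac{2(\E Z)^2}{L\,(2L)^2}\Bigr)\le e^{-L/(512H)}=e^{-2H}.
\]
There are $2H\,3^{H-1}$ choices of $(\mu,o,x)$, so \eqref{balance} fails with probability less than $1/2$. Two draws coincide with probability at most $L^22^{-H}$, which is less than $1/2$ for $m\ge6$. Some choice avoids both events, and Lemma \ref{l:rigid} completes the proof. \qed

\section{Small instances for different updating rules}

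The proof of Lemma \ref{l:rigid} uses the possibility of presenting any state twice in a row. The other two rules do not allow this. We exploit the difference by forcing the outcome at nearly all odd appearances as well.

\subsection{A counter made of agents}

Let $\mathcal O$ be a set of states, with one or two prescribed orderings that begin with the same state $v$. A \emph{lap} is a passage through $\mathcal O$ in a prescribed order. A \emph{schedule of length $J$} is a partition $\mathcal O=V_0\cup\dots\cup V_J$ with $V_0=\{v\}$, together with sets $R_j\subset V_0\cup\dots\cup V_{j-1}$ for $1\le j\le J$, subject to the following condition. For each $j\ge1$ and each prescribed order, some bijection $V_j\to R_j$ sends every state to an earlier one. The bijection may depend on the order.

Given a schedule and signs $c_\mu=\pm1$ for $\mu\in\mathcal O$, put
\[
\xi^0=e_v,\qquad\xi^j=\sum_{\mu\in R_j}c_\mu e_\mu-\sum_{\mu\in V_j}c_\mu e_\mu\quad(1\le j\le J).
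\]
Take $2^{J-j}$ couples with vector $\xi^j$ for each $0\le j\le J$, and add one inactive agent. This instance has $N=2^{J+2}-1$ and $K\le2J+3$.

\begin{lemma}\label{l:counter}
If $x_v=\pm1$, the outcome $-x_v$ is forced at $v$. Suppose that a lap starts with $\xi^j\cdot x=0$ for all $j\ge1$, and that the outcome at $v$ is $\epsilon c_v$. Then the outcome $\epsilon c_\mu$ is forced at every later state $\mu$ of the lap, and the lap ends with $\xi^j\cdot x=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
At a state of $V_j$, the couples of index less than $j$ cancel. The $2^{J-j+1}$ agents of index $j$ outnumber the remaining $2^{J-j+1}-1$ agents, so they determine the outcome whenever they are decided. For $j=0$ this is the first claim.

Let $\mu\in V_j$ with $j\ge1$, and assume that the earlier outcomes of the lap are as stated. Then $\epsilon\,\xi^j\cdot x$ is the number of states of $R_j$ already visited in this lap, minus the number of states of $V_j$ already visited. The bijection sends the latter states, and also $\mu$, to distinct visited states of $R_j$. So $\epsilon\,\xi^j\cdot x\ge1$. The agents of index $j$ therefore vote $-\epsilon c_\mu$, and the outcome is $\epsilon c_\mu$. At the end of the lap, $\epsilon\,\xi^j\cdot x=\sharp R_j-\sharp V_j=0$.
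\end{proof}

Consequently each even lap has the sign $\epsilon$ opposite to that of the preceding lap, and reverses all its outcomes. This is SPTD on $\mathcal O$.

\subsection{The periodic rule}

Number the states $1,\dots,H$ in order of appearance. Take $v=1$, all $c_\mu=1$, and
\[
R_j=\{1,\dots,2^{j-1}\},\qquad V_j=\{2^{j-1}+1,\dots,2^j\}\qquad(1\le j\le m).
\]
This schedule has length $m$, and gives the instance of Theorem \ref{t:small}(a).

For the lower bound, consider any instance with SPTD under this rule. Let its $K$ different agents have multiplicities $\mathbf n=(n_1,\dots,n_K)$. Each increment of $\Phi$ equals $s\cdot\mathbf n$, where $s\in\{\pm1\}^K$ lists the contributions of these agents. Consider the polyhedron
\[
\{w\in\R^K:\ w\ge0,\ \ s\cdot w\le-1\text{ for all }s\in\{\pm1\}^K\text{ with }s\cdot\mathbf n<0\}.
\]
It contains $\mathbf n$ and contains no line, so it has a vertex $w$. By Cramer's rule, $W=\sum_kw_k\le K\cdot K!$. Let $\Phi_w$ be $\Phi$ with the multiplicities replaced by $w$. By \eqref{forced}, $\Phi_w$ decreases by at least $1$ at each forced step of the original game. At any other step it increases by at most $W$.

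The first $2H$ steps take $x$ from $0$ back to $0$, and the last $H$ of them are forced. So every possible run has at least $H/W$ unforced steps among its first $H$. Both outcomes are possible at an unforced step, and hence there are at least $2^{H/W}$ possible sequences of first $H$ outcomes.

On the other hand, the $K$ numbers $\xi_k\cdot x$ at time $H$ determine the law of the next $H$ outcomes. By SPTD they therefore determine the first $H$ outcomes. Thus $2^{H/W}\le(2H+1)^K$, which gives
\[
2^m\le(m+2)\,K^2\,K!\,.
\]
Hence $K\ge(1-o(1))\,m/\log_2m$, and Theorem \ref{t:small}(a) is proved. \qed

\subsection{The standard rule}

Regard the states as vectors in $\mathbb F_2^m$, and put $n=H-1$. Let $T$ be the transition map of a linear shift register of maximal period \cite{Gol2}. Thus $T$ is linear, $T\mu$ is a successor of $\mu$ in the De Bruijn graph, and $T$ permutes the nonzero states in one cycle of length $n$. In particular, $T^r+T^s$ is invertible when $r\not\equiv s\pmod n$.

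Let $\mathbf 0,\mathbf 1$ be the two constant states, and put $T'\mu=\mathbf 1+T(\mu+\mathbf 1)$. Since $T\mathbf 1$ differs from $\mathbf 1$ exactly in the last bit, $T'\mu$ is the other successor of $\mu$. The map $T'$ permutes the states other than $\mathbf 1$ in one cycle.

Let $\mathcal O$ be the set of nonconstant states, and let $v\in\mathcal O$ be the initial state. We prescribe the two orders in which $T$ and $T'$ visit $\mathcal O$, starting from $v$. Let $c_\mu$ be the outcome that leads from $\mu$ to $T\mu$. Given a schedule, take the instance of Lemma \ref{l:counter}, and add two couples with vectors $e_{\mathbf 0}$ and $e_{\mathbf 1}$. Their votes cancel on $\mathcal O$.

At a constant state all other couples cancel, and its own couple outvotes the inactive agent at even appearances. So the constant states obey SPTD. In particular, the game takes the loop at such a state at most twice in a row, and then leaves by the only other edge. These steps do not change any $\xi^j\cdot x$. By Lemma \ref{l:counter}, a lap with $\epsilon=1$ follows the cycle of $T$ back to $v$, and a lap with $\epsilon=-1$ follows the cycle of $T'$. Hence the instance has SPTD, with $K\le2J+7$ and $N=2^{J+2}+3$.

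It remains to find a schedule of length $O(m)$. For this we need the two orders to be well mixed. Give each $\mu\in\mathcal O$ the \emph{coordinates} $(i,j)\in\{0,\dots,n-1\}^2$ defined by $\mu=T^iv=(T')^jv$.

\begin{lemma}\label{l:rect}
Let $Q\subset\{0,\dots,n-1\}^2$ be a product of two intervals, each with an even number of elements. For all but at most $72n^2/\sharp Q$ choices of $v\in\mathcal O$, at least $\sharp Q/(8n)$ states have coordinates in $Q$.
\end{lemma}

\begin{proof}
Fix a nonzero state $\mu_0$. For $\mu\in\mathcal O$ define $p(\mu)=(i,j)\in\mathbb Z_n^2$ by $\mu=T^i\mu_0$ and $\mu+\mathbf 1=T^j\mu_0$. The coordinates of $\mu$ are $p(\mu)-p(v)$, and the set $\mathcal P=p(\mathcal O)$ has $n-1$ points.

Each nonzero difference occurs at most once in $\mathcal P$, as in \cite{Gol}. Indeed, $p(\mu')-p(\mu)=(r,s)$ implies $(T^r+T^s)\mu=\mathbf 1+T^s\mathbf 1$. This determines $\mu$ if $r\ne s$, and it is impossible if $r=s\ne0$.

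Let $R$ be the rectangle at the origin whose sides are half those of $Q$. Then $q+R+R\subset Q$, where $q$ is the lower corner of $Q$. Put $\lambda=\sharp R/n\le n$ and $X(g)=\sharp(\mathcal P\cap(g+R))$ for $g\in\mathbb Z_n^2$. We have $\sum_gX(g)=(n-1)\lambda n$, and the distinct differences give $\sum_gX(g)(X(g)-1)\le\lambda^2n^2$. Hence
\[
\sum_g(X(g)-\lambda)^2\le\lambda n(n-1)+2\lambda^2n\le3\lambda n^2 .
\]
So the set $G=\{g:X(g)<\lambda/2\}$ has at most $12n^2/\lambda$ elements.

If $v$ is exceptional, then $p(v)+Q$ contains fewer than $\lambda/2$ points of $\mathcal P$, and so $p(v)+q+R\subset G$. Let $b$ be the number of exceptional states. Since $-R$ is a translate of $R$, the Cauchy--Schwarz inequality gives
\[
b\,\sharp R\le\sum_{g\in G}\sharp\bigl(\mathcal P\cap(g-q-R)\bigr)\le\lambda\,\sharp G+(3\lambda n^2\,\sharp G)^{1/2}\le18n^2 .
\]
As $\sharp Q=4\,\sharp R$, this is the claim.
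\end{proof}

Choose $k_0$ with $600m\le2^{k_0}<1200m$. By Lemma \ref{l:rect} we can require the following of $v$:
\begin{itemize}
\item[(i)] for $k_0\le k\le m-9$, each of the strips $[0,2^k)\times[0,H/2)$ and $[0,H/2)\times[0,2^k)$ contains at least $2^{k-4}$ states;
\item[(ii)] the square $[H/2,3H/4)^2$ contains at least $H/128$ states, which we call the \emph{reserve};
\item[(iii)] the square $[0,H/256)^2$ contains at least $2^{-19}H$ states.
\end{itemize}
The number of initial states excluded, counting the two constant ones, is at most $\sum_{k\ge k_0}288H/2^k+O(1)\le0.96H/m+O(1)$. This is less than $H/m$ for large $m$.

Call $\min(i,j)$ the \emph{height} of a state. At most two states have any given height. We build the schedule in three stages.

First, each state other than $v$ of height less than $2^{k_0}$ forms a class by itself, with $R=\{v\}$. This uses at most $2400m$ classes.

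Next take $k=k_0,\dots,m-9$ in turn. By (i), we can choose disjoint sets $A$ and $A'$ of $2^{k-5}$ states each, in the first and second strip respectively. These states have height less than $2^k$, so they already belong to earlier classes. Split the states with height in $[2^k,2^{k+1})$ into at most $64$ groups of size at most $2^{k-5}$. For a group $F$ of size $f$, form the class $V=F\cup F'$, where $F'$ consists of $f$ unused reserve states. Let the corresponding set $R$ consist of $f$ states of $A$ and $f$ states of $A'$.

In the first order, $A$ precedes $F$ and $A'$ precedes $F'$. In the second, $A'$ precedes $F$ and $A$ precedes $F'$. So both bijections exist. The reserve is large enough, because at most $H/128$ states have height less than $H/256$. This stage uses at most $64m$ classes.

Finally, every remaining state has height at least $H/256$. In both orders it comes after all the states in (iii), and those already belong to classes. Split the remaining states into at most $2^{19}$ classes of size at most $2^{-19}H$, and choose each set $R$ among the states in (iii).

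The schedule has length $J\le2464m+2^{19}$. Hence $K=O(m)$ and $N\le H^{O(1)}$, which proves Theorem \ref{t:small}(b). \qed

\section{Conclusions}

Under the random rule, the $2^H$ strategies of the $FSMG$ can be replaced by $O(H^2)$ without losing SPTD, and no full game can improve on this by more than a factor $O(m^4)$. The obstruction applies to every population whose mean distance is a fixed fraction of $H$, and adding agents does not remove it. Our bound concerns the strict property: it shows that a reversal fails with positive probability, but does not estimate how often.

Under the periodic rule, and under the standard rule from most initial states, $O(m)$ suitably repeated agents suffice. For the periodic rule this is optimal up to a factor $O(\log m)$. We have not determined whether the factor $m^4$ in Theorem \ref{t:lower} can be removed. For the standard rule, the least number of different agents and the size of the smallest full game also remain open.

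\end{document}
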